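# A SHORT PROOF OF THE BERGOUNIOUX–ZIDANI ERROR ESTIMATE FOR A FULLY DISCRETE SEMILINEAR PARABOLIC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error estimate of Bergounioux and Zidani for the implicit Euler and finite element approximation of a semilinear parabolic equation. The nonlinearity is Lipschitz, the elliptic form is symmetric and coercive, the source is in $L^2$ and the initial state is in $H^1$. Besides standard regularity and the Aubin–Nitsche estimate, the proof uses one completion of the square. It improves the bound on the squared error from $\tau+h^2/\tau$ to $\tau+h^4/\tau$. The original statement also admits sources in $L^q$ with $3/2<q<2$ in dimension one, and we show that it fails there.

**Key words.** Error estimates, Implicit Euler scheme, Nonsmooth data, Optimal control.

**AMS Classification:** 65M15, 65M60, 49M25

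## 1. Introduction.

### 1.1. Formulation of the problem.

This note concerns the error estimate on which Bergounioux and Zidani [2] base their approximation of control problems for parabolic variational inequalities. Our aim is to prove it more simply.

Let $\Omega\subset\mathbb R^d$ be open, bounded and convex, with boundary $\Gamma$, and let $Q=\Omega\times]0,T[$. The state equation is

$$\frac{\partial y}{\partial t}+Ay+f(y)=g\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+by=0\ \text{ on }\Gamma\times]0,T[,\qquad y(0)=y_o. \tag{1.1}$$

Here $b\ge0$, and $Ay=-\sum_{j,k}D_j(a_{jk}D_ky)$ has coefficients in $\mathcal C^{1+\beta}(\overline\Omega)$ and ellipticity constant $m_o>0$. We work under three assumptions.

**(H1)** $f\in\mathcal C^1(\mathbb R)$ and $C_o\le f'\le\widetilde C_o$.

**(H2)** The form
$$a(w,z)=\int_\Omega\Big(\sum_{j,k}a_{jk}D_kw\,D_jz+C_o\,wz\Big)dx+b\int_\Gamma wz\,ds$$
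is symmetric, and $a(z,z)\ge\frac{m_o}2\|z\|_{H^1(\Omega)}^2$ for all $z\in H^1(\Omega)$.

**(H3)** $y_o\in H^1(\Omega)$ and $\|g\|_{q,Q}\le M_o$, with $2\le q<\infty$.

Coercivity is the standing assumption (3.3) of [2], and symmetry is used there in the treatment of the term (II). Remarks 2.1 and 2.2 explain what holds without them. The condition $q>d/2+1$ of [2] implies $q\ge2$, except when $d=1$ and $3/2<q<2$. In that range the estimate is false (Proposition 2.1).

The main estimate of [2], Theorem 3.2 there, bounds the squared error by $C\tau(1+h^2/\tau^2)$, where $h$ is the mesh size and $\tau$ the time step. The difficulty is that $g$ is a control, so it cannot be differentiated in time. The proof in [2] follows Nochetto and Verdi [11] and propagates time averages of the error. It requires a discrete stability lemma, a splitting into six terms, a summation by parts and a discrete Gronwall lemma.

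Several later works treat related schemes. Estimates of Céa type for linear equations are given in [1, 7, 12]. Meidner and Vexler [10] obtain such estimates for much more general nonlinearities, by duality and discrete maximal regularity. Two papers on equations of $p$-Laplace type are closest to our argument. Berselli and Růžička [3, Lemma 3.7] absorb an interpolation error into the dissipation of the Euler step, for solutions with more time regularity than we have here. Breit, Diening, Storn and Wichmann [4] use time averages and the $L^2$-projection to avoid coupling $h$ and $\tau$. We use the first device in Lemma 2.1 and the second in Corollary 2.1. Our identity (2.3) is a variant of the three-point identity for proximal methods [6], and our final test function already occurs in [2].

The simplification comes from one observation. A test function that is constant on a time step equals both its final value and its average. We use its final value against the time derivative, its average against the elliptic term, and its value at time $t$ against the nonlinearity. The same elementary inequality then handles all three terms, and the result telescopes. We need no bound on the discrete solution, no summation by parts and no Gronwall lemma.

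**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_{s,Q}$ for the norm of $L^s(Q)$, and $\|z\|_a^2=a(z,z)$. We set
$$f_o(s)=f(s)-f(0)-C_os,\qquad g_o=g-f(0),\qquad \Lambda=\widetilde C_o-C_o,$$
so that $0\le f_o'\le\Lambda$.

### 1.2. Preliminaries.

The weak form of (1.1) is
$$\langle y',z\rangle+a(y,z)+\langle f_o(y),z\rangle=\langle g_o,z\rangle\qquad\forall z\in H^1(\Omega),\ \text{a.e. }t. \tag{1.2}$$
This is the equation $y'+\partial\Phi(y)\ni g_o$ in $L^2(\Omega)$, for the convex lower semicontinuous functional
$$\Phi(z)=\frac12\|z\|_a^2+\int_\Omega\int_0^{z(x)}f_o(s)\,ds\,dx\qquad(\Phi=+\infty\text{ outside }H^1(\Omega)).$$

We recall a classical result [5, Théorème 3.6]. If $g_o\in L^2(Q)$ and $\Phi(y_o)<\infty$, such an equation has a unique solution, $y'$ belongs to $L^2(Q)$, the function $\Phi(y)$ is absolutely continuous, and $\|y'\|^2+\frac d{dt}\Phi(y)=\langle g_o,y'\rangle$. Integration gives
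$$\int_0^t\|y'\|^2ds+\|y(t)\|_a^2\le2\Phi(y_o)+\|g_o\|_{2,Q}^2 .$$
Setting $r=g_o-y'-f_o(y)$, we therefore have
$$a(y(t),z)=\langle r(t),z\rangle,\qquad \|y'\|_{2,Q}+\|r\|_{2,Q}+\sup_t\|y(t)\|_{H^1(\Omega)}\le C_1, \tag{1.3}$$
where $C_1$ depends on $g$ and $y_o$ only through $M_o$ and $\|y_o\|_{H^1(\Omega)}$.

## 2. Discretization of the state equation.

### 2.1. Approximating spaces and the scheme.

As in [2], let $\mathcal Y_h\subset H^1(\Omega)$ consist of the continuous piecewise affine functions on a quasi-uniform triangulation of size $h<h_\Omega$, whose boundary cells are extended up to $\Gamma$. The constant $h_\Omega$ depends only on $\Omega$. The Ritz projection $E_h$ onto $\mathcal Y_h$ is defined by $a(z-E_hz,\varphi)=0$ for all $\varphi\in\mathcal Y_h$. We use the Aubin–Nitsche estimate
$$\|z-E_hz\|\le C_2\,h\,\|z\|_{H^1(\Omega)}\qquad\forall z\in H^1(\Omega). \tag{2.1}$$
See [8, Section 3.2], and [9] for the underlying regularity on convex domains. The same elliptic estimate is quoted from [8] in [2]. Section 2.2 applies to any finite dimensional subspace satisfying (2.1).

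Let $\tau=T/N$, $t_i=i\tau$, $I_i=]t_{i-1},t_i]$ and $\delta=(h,\tau)$. For a function $z$ of time, put
$$z^i=z(t_i),\qquad \overline z^i=\frac1\tau\int_{I_i}z(t)\,dt .$$
The scheme of [2] starts from $y_h^0=E_hy_o$ and determines $y_h^i\in\mathcal Y_h$ by
$$\langle y_h^i-y_h^{i-1},\varphi\rangle+\tau a(y_h^i,\varphi)+\tau\langle f_o(y_h^i),\varphi\rangle=\tau\langle\overline g_o^{\,i},\varphi\rangle\qquad\forall\varphi\in\mathcal Y_h. \tag{2.2}$$
Its unique solution is the minimizer over $\mathcal Y_h$ of the strictly convex coercive function $\frac1{2\tau}\|z-y_h^{i-1}\|^2+\Phi(z)-\langle\overline g_o^{\,i},z\rangle$. We set $y_\delta=y_h^i$ on $I_i$, $y_\delta(0)=y_h^0$, and $e=y-y_\delta$.

### 2.2. Error estimates.

For any nonnegative symmetric bilinear form $(\cdot,\cdot)$ with seminorm $|\cdot|$, expanding $|u-v-\rho|^2\ge0$ gives
$$2(u-v,u-\rho)\ge|u|^2-|v|^2-|\rho|^2. \tag{2.3}$$

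**Lemma 2.1.** *Assume (H1)–(H3). Let $w^1,\dots,w^N\in\mathcal Y_h$ be arbitrary, and put $\rho(t)=y(t)-w^i$ for $t\in I_i$. Then, for $1\le n\le N$,*
$$\|e^n\|^2+\sum_{i=1}^n\tau\|\overline e^i\|_a^2\le\|e^0\|^2+\sum_{i=1}^n\Big(\|\rho^i\|^2+\tau\|\overline\rho^i\|_a^2+\Lambda\int_{I_i}\|\rho\|^2dt\Big). \tag{2.4}$$

*Proof -* Write $f_o(y)-f_o(y_\delta)=c\,e$ with $0\le c(x,t)\le\Lambda$. Integrating (1.2) over $I_i$ and subtracting (2.2), we get
$$\langle e^i-e^{i-1},\varphi\rangle+\tau a(\overline e^i,\varphi)+\int_{I_i}\langle c\,e,\varphi\rangle\,dt=0\qquad\forall\varphi\in\mathcal Y_h. \tag{2.5}$$
Choose $\varphi=w^i-y_h^i$. Then $\varphi=e(t)-\rho(t)$ for every $t\in I_i$, and so also $\varphi=e^i-\rho^i=\overline e^i-\overline\rho^i$. Apply (2.3) to each term, with $v=0$ in the last two:
$$\begin{aligned}
2\langle e^i-e^{i-1},e^i-\rho^i\rangle&\ge\|e^i\|^2-\|e^{i-1}\|^2-\|\rho^i\|^2,\\
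2a(\overline e^i,\overline e^i-\overline\rho^i)&\ge\|\overline e^i\|_a^2-\|\overline\rho^i\|_a^2,\\
2\langle c\,e,e-\rho\rangle&\ge\langle c\,e,e\rangle-\langle c\,\rho,\rho\rangle\ge-\Lambda\|\rho\|^2 .
\end{aligned}$$
Insert these bounds in (2.5) and sum over $i$. ■

**Theorem 2.1.** *Assume (H1)–(H3) and (2.1). There is a constant $C=C(T,m_o,\Lambda,C_1,C_2)$ such that, for all $h<h_\Omega$ and all $\tau=T/N$,*
$$\sup_{0\le t\le T}\|y_\delta(t)-y(t)\|^2+\sum_{i=1}^N\frac1\tau\Big\|\int_{I_i}(y_\delta-y)\,dt\Big\|_{H^1(\Omega)}^2\le C\Big(\tau+\frac{h^4}\tau\Big). \tag{2.6}$$
*In particular, the left-hand side is at most $C\max(1,h_\Omega^2)\,\tau(1+h^2/\tau^2)$, which is the estimate of [2, Theorem 3.2].*

*Proof -* Take $w^i=E_h\overline y^i$ in Lemma 2.1. Then $\overline\rho^i$ is the projection error $\sigma^i:=\overline y^i-E_h\overline y^i$. Put $\kappa=C_2\sqrt{2/m_o}$. Since $E_h\sigma^i=0$, (2.1) and (1.3) give
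$$\|\sigma^i\|\le\kappa h\|\sigma^i\|_a,\qquad \|\sigma^i\|_a^2=a(\overline y^i,\sigma^i)=\langle\overline r^i,\sigma^i\rangle\le\kappa h\|\overline r^i\|\,\|\sigma^i\|_a .$$
The oscillation of $y$ on $I_i$ is at most $\omega_i:=\int_{I_i}\|y'\|\,dt$. By the Cauchy–Schwarz inequality in time and (1.3),
$$\sum_i\tau\|\sigma^i\|_a^2\le\kappa^2C_1^2h^2,\qquad\sum_i\|\sigma^i\|^2\le\kappa^4C_1^2\frac{h^4}\tau,\qquad\sum_i\omega_i^2\le C_1^2\tau. \tag{2.7}$$
Now $\|e^0\|\le C_1C_2h$, and $\|\rho(t)\|\le\|\sigma^i\|+\omega_i$ on $I_i$. Hence the right-hand side of (2.4) is at most
$$C_1^2\Big[(C_2^2+\kappa^2)h^2+2(1+\Lambda T)\Big(\tau+\kappa^4\frac{h^4}\tau\Big)\Big].$$
To obtain (2.6), use $2h^2\le\tau+h^4/\tau$, the coercivity of $a$, and $\|e(t)\|\le\|e^i\|+\omega_i$ on $I_i$. ■

### 2.3. Complements.

The proof of the main estimate is complete. We next remove the factor $1/\tau$, by means of the inverse inequality
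$$\|\varphi\|_a\le C_3h^{-1}\|\varphi\|\qquad\forall\varphi\in\mathcal Y_h. \tag{2.8}$$
It holds on quasi-uniform meshes whose extended cells have diameter $O(h)$ (see [8, Section 3.2]).

**Corollary 2.1.** *Assume (H1)–(H3), (2.1) and (2.8). Then the left-hand side of (2.6) is at most $C(\tau+h^2)$, where $C$ also depends on $C_3$ and $h_\Omega$.*

*Proof -* Let $P$ be the $L^2$-projection onto $\mathcal Y_h$. For $\varphi=w^i-y_h^i$, the first term of (2.5) equals $\langle Pe^i-Pe^{i-1},Pe^i-P\rho^i\rangle$. So (2.4) remains true with $Pe^n,Pe^0,P\rho^i$ in place of $e^n,e^0,\rho^i$.

Take $w^i=P\overline y^i$. Then $\|P\rho^i\|\le\omega_i$ and $\overline\rho^i=\sigma^i-P\sigma^i$, whence
$$\|\overline\rho^i\|\le\|\sigma^i\|,\qquad\|\overline\rho^i\|_a\le(1+C_3\kappa)\|\sigma^i\|_a .$$
By (2.7), the right-hand side is at most $C(\tau+h^2)$. Finally, $\|e^n-Pe^n\|=\|y^n-Py^n\|\le C_1C_2h$, and we conclude as before. ■

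The restriction $q\ge2$ cannot be removed.

**Proposition 2.1.** *For $d=1$ and $3/2<q<2$, the bound $C\tau(1+h^2/\tau^2)$ does not in general hold uniformly for $g$ in bounded subsets of $L^q(Q)$.*

*Proof -* Take
$$\Omega=]0,1[,\quad T=1,\quad A=-D^2,\quad b=0,\quad f(s)=s,\quad y_o=0. \tag{2.9}$$
Fix a nonzero $u\in\mathcal C_c^\infty(]0,1[^2)$, extended by zero, and let $y(x,t)=\tau^{1-3/(2q)}u(x/\sqrt\tau,t/\tau)$. This function solves (1.1) with $g=y_t-y_{xx}+y$. By a change of variables, $\|g\|_{q,Q}$ is bounded independently of $\tau$. Since $y_\delta$ is constant on $I_1$ and $y$ vanishes near $t_1$,
$$\|y_\delta-y\|_{L^\infty(0,T;L^2(\Omega))}^2\ge\tfrac14\max_t\|y(t)\|^2=c_u\,\tau^{5/2-3/q},\qquad c_u>0.$$
The exponent is less than $1$, whereas the proposed bound is $O(\tau)$ for $h\le\tau$. ■

**Remark 2.1.** Without coercivity, some restriction on $\tau$ is necessary. For $b=0$, $f(s)=-s/\tau$, $y_o=0$ and $g=1$, testing the first step with $\varphi=1$ shows that the scheme has no solution.

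For small $\tau$ the proof extends as follows. Choose $\lambda>0$ such that $a+\lambda\langle\cdot,\cdot\rangle$ satisfies (H2), and use this form in place of $a$ in the analysis and in the definition of $E_h$. The usual energy estimate bounds $y$ in $L^2(Q)$, so (1.3) follows with $g+\lambda y$ as the source. Equation (2.5) acquires the right-hand side $\lambda\tau\langle\overline e^i,\varphi\rangle$, and
$$2\langle\overline e^i,\varphi\rangle\le3\|\varphi\|^2+\|\overline\rho^i\|^2\le6\|e^i\|^2+6\|\rho^i\|^2+\|\overline\rho^i\|^2 .$$
If $12\lambda\tau\le1$, each step is still a strictly convex minimization. Multiply the $i$-th inequality by $(1-6\lambda\tau)^{i-1}\in[\exp(-12\lambda T),1]$. The sum telescopes again and gives (2.6).

**Remark 2.2.** Symmetry can be dropped whenever $y$ is bounded in $W^{2,1,2}(Q)$, which is part of the regularity adopted in [2]. In the second of the three inequalities of Lemma 2.1, Young's inequality gives the same bound with a constant in front of $\|\overline\rho^i\|_a^2$. Céa's lemma and interpolation give $\|\sigma^i\|_a\le Ch\|\overline y^i\|_{H^2(\Omega)}$, and hence (2.7) with other constants. The rest is unchanged.

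## 3. Approximation of the optimal control problem.

We record the consequence for the relaxed control problem of [2]. Theorem 4.1 of that paper asserts convergence for every value of the relaxation parameter. Some values must be excluded, as Remark 3.1 shows.

### 3.1. The relaxed problem.

Assume (H1)–(H3), (2.1), (2.8), and that the cells have diameter $O(h)$. Let $L,G,F$ be continuous on $\overline Q\times\mathbb R$, and let $\ell$ be continuous on $\overline\Omega\times\mathbb R$. Denoting their last variable by $s$, we assume that $G$ is convex in $s$, and we add the growth conditions
$$|L|+|\ell|+F^2\le C(1+s^2),\qquad|G|\le C(1+|s|^q).$$
Let $\psi\in L^2(Q)$ be the obstacle, and set
$$V_{ad}=\{(v,\theta):\ \|v\|_{q,Q}\le M,\ \|\theta\|_{q,Q}\le\widetilde M,\ \theta\ge0\}.$$
With $y$ the solution of (1.1) for $g=v+\theta$, define
$$J=\int_Q\big(L(x,t,y)+G(x,t,v)\big)+\int_\Omega\ell(x,y(T)),$$
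$$R=\max\Big\{\int_Q((y-\psi)^-)^2,\ \int_QF^+(x,t,y)^2,\ \Big(\int_Q(y-\psi)\theta\Big)^2\Big\}.$$
Problem $(\mathcal P^\varepsilon)$ is to minimize $J$ over $V_{ad}$ subject to $R\le\varepsilon$. We assume that some pair satisfies $R=0$. The optimal value $m(\varepsilon)$ is then finite and nonincreasing in $\varepsilon$.

### 3.2. The discretized problem.

Problem $(\mathcal P_\delta^\varepsilon)$ uses the controls of $V_{ad}$ that are constant on each space-time cell, and replaces $y,\psi$ by $y_\delta,\psi_\delta$. We assume that $\psi_\delta\to\psi$ in $L^2(Q)$, as is the case for nodal interpolants of a continuous obstacle. Denote its optimal value by $m_\delta(\varepsilon)$.

**Theorem 3.1.** *Under the assumptions of this section, let $\varepsilon>0$. Then $(\mathcal P_\delta^\varepsilon)$ has a solution for small $\delta$ and, with no relation imposed between $h$ and $\tau$,*
$$m(\varepsilon)\le\liminf_{\delta\to0}m_\delta(\varepsilon)\le\limsup_{\delta\to0}m_\delta(\varepsilon)\le\lim_{\varepsilon'\uparrow\varepsilon}m(\varepsilon').$$
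*Suppose that $m$ is left continuous at $\varepsilon$, which excludes at most countably many values. Then $m_\delta(\varepsilon)\to m(\varepsilon)$, and every sequence of discrete solutions with $\delta\to0$ has a subsequence converging weakly in $L^q(Q)^2$ to a solution of $(\mathcal P^\varepsilon)$.*

*Proof -* Let $(v_\delta,\theta_\delta)\rightharpoonup(v,\theta)$ in $V_{ad}$. By (1.3) and the Arzelà–Ascoli theorem, the corresponding exact states are relatively compact in $\mathcal C([0,T];L^2(\Omega))$. Passing to the limit in (1.2) shows that they converge to the state $y$ of $(v,\theta)$. Corollary 2.1 then gives $\sup_t\|y_\delta(t)-y(t)\|\to0$. Therefore $R$ and the terms of $J$ containing the state converge. The remaining term of $J$ is convex and strongly continuous, hence weakly lower semicontinuous.

Take a pair with $R\le\varepsilon'<\varepsilon$. Its cell averages lie in $V_{ad}$ by Jensen's inequality, and converge to it strongly. They are thus feasible for small $\delta$, and their costs converge. This proves the upper bound. Discrete solutions then exist by compactness in finite dimension.

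Conversely, any sequence of discrete solutions has a weakly convergent subsequence. Its limit is feasible for $(\mathcal P^\varepsilon)$, with cost at most the lower limit of the discrete costs along that subsequence. The remaining assertions follow. ■

**Remark 3.1.** Exceptional values of $\varepsilon$ do occur. Take (2.9), $q=2$, $M=\widetilde M=2$, $\psi=\psi_\delta=0$, $L=G=0$, and
$$\ell(s)=\min(|s-1|,\tfrac18),\qquad F(t,s)=(t-\tfrac12)^+F_o(s-t),\qquad\varepsilon=\tfrac1{24}.$$
Here $F_o\ge0$ is Lipschitz, equals $1+\mu|s|$ for $|s|\le\frac14$, and vanishes for $|s|\ge\frac12$. The zero control has $R=0$ and $J=\frac18$. The control $(1+t,0)$ has $y=t$, $R=\varepsilon$ and $J=0$. Thus $m(\varepsilon)=0$.

Testing (2.2) with $y_h^i-y_h^{i-1}$ bounds $\Phi(y_h^i)$, hence $\|y_h^i\|_{H^1(\Omega)}$. In dimension one, $\|z\|_\infty^2\le C\|z\|\,\|z\|_{H^1(\Omega)}$. By (1.3) and Corollary 2.1, the exact states are therefore equicontinuous, and $\|y_\delta-y\|_{\infty,Q}\to0$ uniformly over $V_{ad}$.

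Let $\delta$ be small and $D=[0,1]\times[\frac12,1]$. Consider a discrete control of cost less than $\frac18$, with exact state $y$. Then $|y-t|<\frac3{16}$ somewhere in $D$, and by connectedness there are two cases.

- If $|y-t|<\frac3{16}$ throughout $D$, then $|y_\delta-t|\le\frac14$ on $D$. Since $y_\delta\ne t$ almost everywhere, $R>\int_D(t-\frac12)^2=\varepsilon$.
- If $|y-t|=\frac3{16}$ at a point of $D$, then $\frac18\le|y_\delta-t|\le\frac14$ on the part of $D$ within a fixed distance of that point. Hence $R\ge c'\mu^2$, with $c'>0$ independent of $\mu$, $\delta$ and the control.

For large $\mu$, the control is infeasible in both cases. So $m_\delta(\varepsilon)=\frac18$ for all small $\delta$.

## 4. Conclusion.

Under (H1)–(H3), the error estimate of [2] follows from the comparison inequality (2.4), applied to the Ritz projections of the time averages of the state. That inequality uses no approximation property of the discrete space and no restriction on the time step. When an inverse inequality is available, the same argument gives the bound $C(\tau+h^2)$, so the two discretization parameters may tend to zero independently.
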